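\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\up}{\overline\theta}
\newcommand{\lo}{\underline\theta}
\newcommand{\Pc}{\overline{\mathcal P}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{Sharp Identification under an Information Constraint\\ That Permits Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Breunig2026} shows that a conditional mutual information inequality, together with a rank condition, excludes confounding altogether. We determine what the inequality identifies when confounding remains, because it fails by an amount $\eps\geq0$ or because the rank condition fails. Consider a finite-valued treatment with positive propensity scores and a continuous outcome with full support on a bounded interval. Over all latent representations, the identified set of counterfactual distributions has a convex closure, and we give an exact dual formula for its support function at every $\eps$. For binary treatments, conditional ranks are a least favorable representation for means. We also obtain sharp bounds on means at $\eps=0$ without the rank condition, their exact $\sqrt\eps$ term under full rank and uniform overlap, and the exact $\eps$ at which the restriction becomes vacuous. This last value is at most $1-\log2$ for binary treatments. For a Gaussian treatment with Lipschitz potential outcomes and regular observed quantiles, the worst-case bias has order $1/\sqrt{\log(1/\eps)}$, although completeness holds.
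\end{abstract}

\noindent{\footnotesize\textsc{Keywords:} Partial identification, conditional mutual information, sensitivity analysis, convex duality, conditional ranks, excess functional information.}

\section{Introduction}

An assumption meant to replace unconfoundedness should say something about causal effects when treatment is in fact confounded. \citet{Breunig2026} proposes the conditional mutual information restriction (CMIR) $I(Y_d;D\mid X)\leq I(U;D)$. Here $D$ is the treatment, $X$ are covariates, and $U$ is the latent heterogeneity in the potential outcome $Y_d$, normalized to be independent of $X$. He shows that CMIR is equivalent to unconfoundedness for $Y_d$ if the propensity scores have a nonsingular second-moment matrix. Every confounded model therefore violates either CMIR or the rank condition, and in neither case does that result bound causal effects. This paper finds the sharp bounds in both cases.

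We allow the inequality to fail by a tolerance $\eps\geq 0$. The tolerance is not a direct bound on the strength of selection. It limits how much the latent composition of each treatment group changes with the covariates. Participants in a training program may be far more able than nonparticipants, provided that this is similarly true in every covariate cell. Such a restriction links all cells to one another. It also involves a difference of two information measures, one of which depends on an unknown latent representation, and the model conditions are not preserved under mixing.

Our main result, Theorem~\ref{thm:main}, shows that the problem is nevertheless convex and solves it. It assumes a finite-valued treatment, positive propensity scores, and a continuous outcome with full support on $[0,1]$. For every $\eps$ and every covariate distribution, the sharp bound on the expectation of any bounded continuous function of $(X,D,Y_d)$ is the value of an explicit convex program. In this program the search over latent representations reduces to a search over one vector of treatment shares. For binary treatments, the bounds on means do not change if $U$ is required to be the conditional rank of $Y_d$ (Theorem~\ref{thm:rank}).

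Under the same assumptions, we then describe both ends of the path from CMIR to no restriction. At $\eps=0$, the bounds on $\E[Y_d]$ reduce to a finite-dimensional problem, which gives a necessary and sufficient condition for point identification (Theorem~\ref{thm:zero}). Under the rank condition and uniform overlap, they open at rate $\sqrt\eps$, with a constant that we determine (Theorem~\ref{thm:local}). The restriction becomes vacuous exactly when $\eps$ reaches the excess functional information of $(X,D)$, a quantity from the theory of channel simulation (Theorem~\ref{thm:vacuous}). For binary treatments this is also exactly where the bounds of \citet{Manski1990} are reached.

Finally, we consider continuous treatments, for which Breunig replaces the rank condition by completeness. When $(X,D)$ is Gaussian, potential outcomes are Lipschitz, and observed quantiles are regular, the worst-case bias has exact order $1/\sqrt{\log(1/\eps)}$ (Theorem~\ref{thm:cont}). In this design, completeness gives almost no protection against small violations.

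\medskip
\textit{Related Literature:}
The closest work is \citet{Breunig2026}, from which we take the model, the restriction, and its factorization at $\eps=0$. His equivalence theorem can be read as a version of the theorem of \citet{Basu1955}, with $X$ in the role of the parameter. Other sensitivity analyses bound the level of confounding through odds ratios, propensity differences, divergences, or explained variation \citep{Tan2006,DornGuo2023,MastenPoirier2018,JinRenZhou2022,CCNSS2022}. \citet{JungKang2026} derive divergence bounds from the propensity score. The restriction studied here instead bounds the heterogeneity of confounding across covariate values.

Our proofs adapt several known ideas. The variational form of mutual information and the resulting logit rule come from rate--distortion theory and rational inattention \citep{Blahut1972,MatejkaMcKay2015}. The minimax step follows \citet{Fan1953}, and Lemma~\ref{lem:purify} is a purification argument in the spirit of \citet{DWW1951}. Rearrangement is used to study signals that are independent of a given variable by \citet{HST2021} and \citet{StrackYang2024}. Excess functional information and its binary formula are due to \citet{LiElGamal2018}; see \citet{HALF2026} and \citet{Li2026} for recent bounds. What is new here is its role as an identification threshold. The band-limited kernels behind Theorem~\ref{thm:cont} are borrowed from deconvolution \citep{Fan1991}.

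\medskip
Section~\ref{sec:setup} defines the relaxed restriction. Section~\ref{sec:main} characterizes the identified set, and Section~\ref{sec:ext} treats continuous treatments. All proofs are in Appendix~\ref{app}.

\section{Setup and the Relaxed CMI Restriction}\label{sec:setup}

\subsection{Setup}

The distribution of $(X,D,Y)$ is known. The covariates take values in a Euclidean space $\mathcal X$, the treatment in $\mathcal D=\{0,\ldots,K\}$ with $K\geq1$, and all outcomes in $[0,1]$. Fix $d\in\mathcal D$, so that $Y=Y_d$ when $D=d$. Write
\[
p_j(x)=\P(D=j\mid X=x),\quad p=(p_0,\ldots,p_K)^\top,\quad \pi=\E[p(X)],\quad G=\E[p(X)p(X)^\top].
\]
Let $F(\cdot\mid x)$, $Q(\cdot\mid x)$, $\mu(x)$ and $\sigma^2(x)$ be the distribution function, quantile function, mean and variance of $Y$ given $D=d$ and $X=x$. Under unconfoundedness, $\E[Y_d]$ equals $\theta_0=\E[\mu(X)]$. We write $\mathcal S$ for the probability simplex on $\mathcal D$, $e_j$ for its vertices, and $\one$ for the vector of ones. Logarithms are natural, $H$ is entropy, and $h(t)=-t\log t-(1-t)\log(1-t)$.

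\begin{assumption}[Positivity and Continuous Outcomes]\label{A:basic}
For almost every $x$, $p_j(x)>0$ for all $j$, and $F(\cdot\mid x)$ is a continuous increasing bijection of $[0,1]$.
\end{assumption}

\begin{definition}[Structures]
A \emph{structure} consists of a random element $U$ of a standard Borel space, jointly distributed with $(X,D)$, and a measurable function $m$ with values in $[0,1]$, such that
\begin{align}\label{mod:outcome}
Y_d=m(X,U),\qquad U\indep X,
\end{align}
and $Y_d$ has distribution $F(\cdot\mid X)$ given $D=d$ and $X$. The structure is \emph{admissible} if
\begin{align}\label{mod:suff}
U\indep D\mid(Y_d,X).
\end{align}
It is a \emph{rank structure} if $Y_d$ is continuously distributed given $X$ and $U=F_{Y_d\mid X}(Y_d\mid X)$.
\end{definition}

Admissible structures are the models of \citet{Breunig2026} that agree with the data. Rank structures are admissible, and they are his leading example.

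\subsection{The Information Gap}

The \emph{gap} of a structure is $\Delta=I(U;D\mid X)-I(U;D)$. Since $U\indep X$, the chain rule gives
\begin{align}\label{eq:gap}
\Delta=I(U;X\mid D)=H(D\mid U)-H(D\mid U,X)-I(X;D).
\end{align}
In an admissible structure, $I(U;D\mid X)=I(Y_d;D\mid X)$; see \citet[Lemma A.1]{Breunig2026}. The condition $\Delta\leq\eps$ is then the restriction
\[
\mathrm{CMIR}_\eps(d):\quad I(Y_d;D\mid X)\leq I(U;D)+\eps .
\]
Because $\Delta\geq0$, the original restriction $\eps=0$ is the boundary case of this family.

Let $\mathcal P(\eps)$ be the set of distributions of $(X,D,Y_d)$ generated by admissible structures satisfying $\mathrm{CMIR}_\eps(d)$. This is the identified set, and $\Pc(\eps)$ denotes its closure under weak convergence. The sharp bounds $\lo(\eps)$ and $\up(\eps)$ are the infimum and supremum of $\E[Y_d]$ over $\mathcal P(\eps)$.

\begin{example}[Threshold crossing]\label{ex:threshold}
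Let $K=1$, let $U$ be uniform, and let $D=d$ exactly when $U<p_d(X)$. Then $H(D\mid U,X)=0$, so
\begin{align}\label{eq:psi2}
\Delta=\int_0^1h\bigl(\P(p_d(X)>u)\bigr)\dd u-I(X;D).
\end{align}
Selection on $U$ is as strong as possible. Yet the gap is small if the propensity score varies little.
\end{example}

\section{Characterization and Implications of the Relaxed Restriction}\label{sec:main}

We first characterize the identified set for every tolerance. We then consider conditional ranks, followed by zero, small, and large tolerances.

\subsection{The Identified Set}

Let $\Phi$ be the set of vectors $\phi=(\phi_0,\ldots,\phi_K)$ of bounded continuous functions on $\mathcal X\times[0,1]$ such that $\phi_j(x,y)$ does not depend on $y$ when $j\neq d$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{A:basic} hold and let $\eps\geq0$.
\begin{enumerate}
\item[(i)] The set $\Pc(\eps)$ is convex and compact. It consists exactly of the distributions of $(X,D,Y_d)$ generated by structures, admissible or not, with $\Delta\leq\eps$.
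\item[(ii)] For every bounded continuous $f$,
\begin{align}
\sup_{\mathcal P(\eps)}\E[f(X,D,Y_d)]
&=\inf_{\lambda>0,\ \phi\in\Phi}\Bigl\{\E[\phi_D(X,Y)]+\lambda\bigl(I(X;D)+\eps\bigr)+M_f(\lambda,\phi)\Bigr\},\label{eq:dual}\\
M_f(\lambda,\phi)&=\max_{r\in\mathcal S}\ \E\Biggl[\max_{y\in[0,1]}\lambda\log\sum_{j=0}^Kr_j\exp\Bigl(\frac{f(X,j,y)-\phi_j(X,y)}{\lambda}\Bigr)\Biggr].\notag
\end{align}
\end{enumerate}
\end{theorem}

The right-hand side of \eqref{eq:dual} depends only on the observed distribution. Its objective is convex in $(\lambda,\phi)$, and each choice of $(\lambda,\phi)$ gives a valid bound. The latent variable, whose dimension was unrestricted, appears only through the vector $r$ of treatment shares of a latent type. For binary treatments, the maximization over $r$ is one-dimensional.

A closed convex set of distributions is determined by its support function, so \eqref{eq:dual} describes all of $\Pc(\eps)$. The choices $f=y$ and $f=-y$ give $\up(\eps)$ and $-\lo(\eps)$. Both are infima of increasing affine functions of $\eps$, and hence are concave and continuous on $[0,\infty)$. The closure of the identified set for $\E[Y_d]$ is $[\lo(\eps),\up(\eps)]$.

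The proof has two main steps. First, $U$ can be summarized by its treatment shares $\P(D=\cdot\mid U)$, and the constraint on the joint distribution of these shares and $(X,D,Y_d)$ can be put in convex form. Second, the nonconvex condition \eqref{mod:suff} can be restored by an arbitrarily small change in $Y_d$ that leaves both the data and the gap exactly unchanged.

\begin{remark}[Treatment effects]
Suppose that Assumption~\ref{A:basic} and the restriction are imposed for two potential outcomes, each with its own latent variable. Any two structures can be joined by making them conditionally independent given $(X,D)$. The sharp upper bound on the average treatment effect is therefore the upper bound on one mean minus the lower bound on the other.
\end{remark}

\begin{remark}[Discrete outcomes]
Assumption~\ref{A:basic} enters the proof of Theorem~\ref{thm:main} only to restore \eqref{mod:suff}. For other outcome distributions, \eqref{eq:dual} remains a valid bound, and it is sharp over all structures with $\Delta\leq\eps$.
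\end{remark}

\subsection{Conditional Ranks}

Theorem~\ref{thm:main} leaves the latent representation free. A researcher who interprets $U$ as a conditional rank might hope for tighter bounds. For binary treatments and monotone parameters there is no such gain.

\begin{theorem}\label{thm:rank}
Let Assumption~\ref{A:basic} hold with $K=1$, and let $f(x,y)$ be bounded, continuous, and nondecreasing in $y$. For every $\eps\geq0$, the supremum of $\E[f(X,Y_d)]$ over $\mathcal P(\eps)$ equals its supremum over rank structures with $\Delta\leq\eps$ in which $\P(D=d\mid U,X)$ is nonincreasing in $U$. The same holds for the infimum, with $\P(D=d\mid U,X)$ nondecreasing in $U$.
\end{theorem}

The rank is itself a function of the unknown counterfactual distribution, so the problem for rank structures has no evident convexity. Theorem~\ref{thm:rank} shows that, for these parameters, \eqref{eq:dual} solves it exactly. The reason is that sorting the latent types in the same order in every covariate cell both increases the bias and decreases the gap.

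\subsection{Failure of the Rank Condition}

We now return to the original restriction and allow $G$ to be singular. Define
\[
\mathcal C=\{g\in\mathbb R_+^{K+1}:Gg=\pi\}.
\]
This set contains $\one$. It is a polytope, because $Gg=\pi$ implies $\pi^\top g=1$. List its vertices $v^1,\ldots,v^N$ so that $v^1_d\geq\cdots\geq v^N_d$, and let $\mathcal W$ be the set of probability vectors $w$ with $\sum_kw_kv^k=\one$. For $w\in\mathcal W$, let $\Lambda_w:[0,1]\to[0,1]$ be the continuous function that starts at zero and has slopes $v_d^1,\ldots,v_d^N$ on consecutive intervals of lengths $w_1,\ldots,w_N$. Finally, let $\bar Q(u)=\E[Q(u\mid X)]$.

\begin{theorem}\label{thm:zero}
Under Assumption~\ref{A:basic},
\[
\lo(0)=\min_{w\in\mathcal W}\int_0^1\bar Q\bigl(1-\Lambda_w(u)\bigr)\dd u,\qquad
\up(0)=\max_{w\in\mathcal W}\int_0^1\bar Q\bigl(\Lambda_w(u)\bigr)\dd u.
\]
The bounds are the same over rank structures. They coincide if and only if $e_d$ lies in the column space of $G$, and otherwise $\lo(0)<\theta_0<\up(0)$.
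\end{theorem}

The condition for point identification is strictly weaker than full rank. For instance, if $K=2$, $p_1=p_2$, and $p_0(X)$ is not constant, then $\E[Y_0]$ is identified although $G$ is singular.

\begin{example}[Two forms of training]
In the design of \citet[Example 2.4]{Breunig2026}, the nonparticipation probability $p_0(X)=\pi_0$ is constant, while the allocation between options 1 and 2 varies with $X$. The vertices of $\mathcal C$ are $(1/\pi_0,0,0)$ and $(0,1,1)/(1-\pi_0)$. With outcomes satisfying Assumption~\ref{A:basic}, the sharp bounds on $\E[Y_1]$ are
\[
\bigl[(1-\pi_0)\theta_0,\ (1-\pi_0)\theta_0+\pi_0\bigr].
\]
Their width is $\pi_0$, compared with $\pi_0+\pi_2$ in the absence of any restriction.
\end{example}

\subsection{Small Violations}

When the rank condition holds, the bounds start from the single point $\theta_0$. We next determine how quickly they open.

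\begin{assumption}[Full Rank and Uniform Overlap]\label{A:rank}
The matrix $G$ is nonsingular, and $\min_jp_j(X)\geq\kappa$ almost surely for some $\kappa>0$.
\end{assumption}

For a measurable function $z:\mathcal X\times(0,1)\to[-1,1]$, define $b_z(u)=\E[z(X,u)(e_d-p(X))]$ and
\[
V(z)=\int_0^1\Bigl\{\E\Bigl[z(X,u)^2\,\frac{1-p_d(X)}{p_d(X)}\Bigr]+b_z(u)^\top G^{-1}b_z(u)\Bigr\}\dd u.
\]
Let $\mathcal Z$ be the set of $z$ such that, for uniform $U$ and almost every $x$, the variable $\mu(x)+z(x,U)$ has distribution $F(\cdot\mid x)$. It contains $z_0(x,u)=Q(u\mid x)-\mu(x)$. Put $V^*=\sup_{z\in\mathcal Z}V(z)$.

\begin{theorem}\label{thm:local}
Under Assumptions~\ref{A:basic} and~\ref{A:rank}, as $\eps\to0$,
\[
\lo(\eps)=\theta_0-\sqrt{2V^*\eps}+O(\eps),\qquad \up(\eps)=\theta_0+\sqrt{2V^*\eps}+O(\eps).
\]
The bounds over rank structures satisfy the same expansions with $V(z_0)$ in place of $V^*$. If $K=1$, then
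\begin{align}\label{eq:V2}
V^*=V(z_0)=\E\Bigl[\sigma^2(X)\frac{1-p_d(X)}{p_d(X)}\Bigr]+\frac{\int_0^1\bigl(\E[(1-p_d(X))z_0(X,u)]\bigr)^2\dd u}{\operatorname{Var}(p_d(X))}.
\end{align}
\end{theorem}

The matrix in the rank condition thus measures fragility through its inverse. As an illustration, let $K=1$, let $p_d(X)$ be uniform on $[0.4,0.6]$, and suppose that $F$ does not depend on $x$. The two terms of \eqref{eq:V2} are about $1.03\sigma^2$ and $75\sigma^2$. At $\eps=0.001$, the leading term of the bias is already $0.39\sigma$.

\subsection{When the Restriction Becomes Vacuous}

Let $\mathcal P_\infty$ be the set of all distributions of $(X,D,Y_d)$ that agree with the data. Over this set, $\E[Y_d]$ ranges between the bounds of \citet{Manski1990},
\[
\lo_\infty=\E[p_d(X)\mu(X)],\qquad \up_\infty=\lo_\infty+1-\pi_d .
\]
The excess functional information of \citet{LiElGamal2018} is
\[
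\Psi=\inf\bigl\{I(U;X\mid D):\ U\indep X,\ D\text{ is a function of }(U,X)\bigr\}.
\]
It depends only on the distribution of $(X,D)$.

\begin{theorem}\label{thm:vacuous}
Let Assumption~\ref{A:basic} hold.
\begin{enumerate}
\item[(i)] $\Pc(\eps)=\mathcal P_\infty$ if and only if $\eps\geq\Psi$.
\item[(ii)] If $K=1$, each of the equalities $\lo(\eps)=\lo_\infty$ and $\up(\eps)=\up_\infty$ holds if and only if $\eps\geq\Psi$. In this case $\Psi$ equals \eqref{eq:psi2}. It is at most $1-\log2$, with equality when $p_d(X)$ is uniform on $(0,1)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:vacuous} gives the tolerance an observable scale that does not involve outcomes. In the illustration above, $\Psi\approx0.093$. The threshold also grows slowly with covariate relevance, however many treatment states there are. By \citet{Li2026}, $\Psi\leq\log I(X;D)+1-\gamma+o(1)$ as $I(X;D)\to\infty$, where $\gamma$ is Euler's constant.

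\section{Extension to Continuous Treatments}\label{sec:ext}

For continuous treatments, CMIR and completeness imply unconfoundedness \citep[Corollary 4.2]{Breunig2026}. We study the stability of this conclusion in a standard design where completeness holds. Let $Q(u\mid t,x)$ and $\mu(t,x)$ be the quantile function and mean of $Y\in[0,1]$ given $D=t$ and $X=x$. Fix $d\in\mathbb R$ and put $\theta_0=\E[\mu(d,X)]$.

\begin{assumption}[Gaussian Design and Regular Quantiles]\label{A:gauss}
The pair $(X,D)$ is standard bivariate normal with correlation $\rho\in(0,1)$. There are constants $L_0\geq0$ and $L_1\geq1$ such that, for all $x,s,t$ and $0\leq u\leq v\leq1$,
\begin{gather*}
|Q(u\mid t,x)-Q(u\mid s,x)|\leq L_0|t-s|,\\
(v-u)/L_1\leq Q(v\mid t,x)-Q(u\mid t,x)\leq L_1(v-u).
\end{gather*}
\end{assumption}

Fix $L>L_0$. Consider potential outcome processes $(Y_t)_{t\in\mathbb R}$ that take values in $[0,1]$, have $L$-Lipschitz paths, and reproduce the data through $Y=Y_D$. Require each $Y_t$ to have a representation \eqref{mod:outcome}--\eqref{mod:suff} that satisfies $\mathrm{CMIR}_\eps(t)$ with finite information terms. Let $\beta(\eps)$ be the supremum of $|\E[Y_d]-\theta_0|$ over these processes.

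\begin{theorem}\label{thm:cont}
Under Assumption~\ref{A:gauss}, there are constants $0<c\leq C<\infty$, depending only on $(d,\rho,L_0,L_1,L)$, such that for all sufficiently small $\eps>0$,
\[
\frac{c}{\sqrt{\log(1/\eps)}}\leq\beta(\eps)\leq\frac{C}{\sqrt{\log(1/\eps)}}.
\]
The lower bound is achieved by a process in which all $Y_t$ share one conditional rank.
\end{theorem}

A small bias $b$ requires a violation of order $b^2$ under the conditions of Theorem~\ref{thm:local}. Here a violation of size $\exp(-c^2/b^2)$ is enough. Selection that oscillates rapidly in the treatment level is almost averaged out within each covariate cell, and so it contributes very little to the gap.

\section{Conclusion}

For finite treatments and outcomes satisfying Assumption~\ref{A:basic}, one convex program gives the identifying content of the information restriction at every tolerance. With a binary treatment, uniform overlap, and a nonconstant propensity score, the bounds start at the unconfounded estimand and open at rate $\sqrt\eps$. They reach the Manski bounds exactly at the gap of the threshold-crossing model.

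Some questions remain. With three or more treatment states, our results for rank structures cover only zero and small tolerances. For continuous treatments, we obtain the order of the worst-case bias in a Gaussian design rather than the exact identified set. Sampling uncertainty is not addressed.

\appendix
\section{Auxiliary Results and Proofs}\label{app}

Appending an independent uniform variable to $U$ changes neither the gap nor the distribution of $(X,D,Y_d)$. By the isomorphism theorem for atomless standard probability spaces, we may therefore take $U$ uniform on $(0,1)$ when convenient. Lebesgue measure is written $|\cdot|$, and statements about $x$ hold almost everywhere. Assumption~\ref{A:basic} is in force in Sections~\ref{app:aux} and~\ref{app:main}.

\subsection{Auxiliary Lemmas}\label{app:aux}

A \emph{kernel} is a measurable map $q:(0,1)\times\mathcal X\to\mathcal S$ with $\int_0^1q(u,x)\dd u=p(x)$. A structure has the kernel $q_j(u,x)=\P(D=j\mid U=u,X=x)$. For a measurable map $a:\mathcal X\to\mathcal S$, let
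\[
J(a)=\sum_j\E\Bigl[a_j(X)\log\frac{a_j(X)}{p_j(X)g_j}\Bigr],\qquad g_j=\frac{\E[a_j(X)]}{\pi_j}.
\]
This is the Kullback--Leibler divergence between the probability measures $a_j(x)P_X(\mathrm dx)$ and $g_jp_j(x)P_X(\mathrm dx)$ on $\mathcal D\times\mathcal X$. Both are linear in $a$, so $J$ is convex. Moreover $J\geq0$ and $J(p)=0$. By the definition of the gap,
\begin{align}\label{eq:gapJ}
\Delta=\Delta(q):=\int_0^1J(q(u,\cdot))\dd u .
\end{align}

\begin{lemma}\label{lem:quantile}
\begin{enumerate}
\item[(i)] Let $q$ be a kernel, let $\Lambda(u,x)=\int_0^uq_d(v,x)\dd v/p_d(x)$, and let $\eta\in(0,1]$. The kernel $(1-\eta)q+\eta p$ and the function
\[
m_\eta(x,u)=Q\bigl((1-\eta)\Lambda(u,x)+\eta u\mid x\bigr)
\]
define a rank structure with gap at most $\Delta(q)$. As $\eta\to0$, $m_\eta(x,u)\to Q(\Lambda(u,x)\mid x)$.
\item[(ii)] Suppose that the kernel of a structure satisfies $\int_Aq_d(u,x)\dd u\leq p_d(x)\Gamma(|A|,x)$ for all Borel sets $A$, where $\Gamma(\cdot,x):[0,1]\to[0,1]$ is nondecreasing. Then
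\[
Q\bigl(1-\Gamma(1-u,x)\mid x\bigr)\leq Q_{Y_d\mid X}(u\mid x)\leq Q\bigl(\Gamma(u,x)\mid x\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $(1-\eta)\Lambda(u,x)+\eta u$ is continuous and strictly increasing in $u$. It is the distribution function of $U$ given $D=d$ and $X=x$ under the new kernel. Hence $m_\eta(X,U)$ has the required distribution among units with $D=d$, and $U$ is its conditional rank. The bound on the gap follows from convexity of $J$ and $J(p)=0$. The limit follows from continuity of $Q$.

(ii) Let $y=Q_{Y_d\mid X}(u\mid x)$. The sets $\{m(x,\cdot)<y\}$ and $\{m(x,\cdot)>y\}$ have measures at most $u$ and $1-u$. Given $D=d$ and $X=x$, their probabilities are $F(y\mid x)$ and $1-F(y\mid x)$. Thus $1-\Gamma(1-u,x)\leq F(y\mid x)\leq\Gamma(u,x)$. Applying $Q(\cdot\mid x)$ gives the claim.
\end{proof}

The reflected kernel $q(1-u,x)$ has the same gap as $q$, and its cumulative function is $1-\Lambda(1-u,x)$. We use this fact for lower bounds.

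\begin{lemma}\label{lem:purify}
For every structure and every $n\geq1$, there is an admissible structure with the same $(X,D)$ and the same gap whose outcome $Y_d'$ satisfies $|Y_d'-Y_d|\leq1/n$.
\end{lemma}

\begin{proof}
Take $U$ uniform. We keep $(U,X,D)$ and change only $m$. Let $B_k=[(k-1)/n,k/n)$ for $k<n$, and let $B_n=[(n-1)/n,1]$. Define $S=(k-1+U)/n$ on the event $Y_d\in B_k$, so that $S$ determines $U$. Let $F_S(\cdot\mid x)$ be the distribution function of $S$ given $D=d$ and $X=x$. It is continuous, because $U$ has the conditional density $q_d(\cdot,x)/p_d(x)$. Since $F$ has no atoms, $F_S(k/n\mid x)=F(k/n\mid x)$ for $k=0,\ldots,n$.

Each $B_k$ is Borel isomorphic to $(0,1)^2$, so it contains uncountably many disjoint Borel copies of $(0,1)$. Choose one copy $N_k$ with $\P(Y\in N_k,D=d)=0$, and let $\iota_k:(0,1)\to N_k$ be a Borel isomorphism. Set
\[
Y_d'=\begin{cases}
Q\bigl(F_S(S\mid X)\mid X\bigr)&\text{if }q_d(U,X)>0,\\
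\iota_k(U)&\text{if }q_d(U,X)=0\text{ and }Y_d\in B_k.
\end{cases}
\]
This is a function of $(X,U)$, and it lies in the closure of the cell containing $Y_d$. Given $D=d$ and $X$, the first case applies almost surely and $F_S(S\mid X)$ is uniform. Hence $Y_d'$ agrees with the data.

It remains to recover $U$ from $(Y_d',X)$. Almost surely on $\{D=d\}$, we have $Y_d'\notin\bigcup_kN_k$ and $S=F_S^{-1}(F(Y_d'\mid X)\mid X)$, where $F_S^{-1}$ is the quantile function. Both statements concern $(U,X)$ alone, so they hold almost surely on $\{q_d(U,X)>0\}$. The value $Y_d'$ therefore reveals which case applies, and in each case $(Y_d',X)$ determines $U$. This gives \eqref{mod:suff}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: A convex set.}
Let $\mathcal N$ be the set of distributions $\nu$ of $(R,X,T,D)$ on $\mathcal S\times\mathcal X\times[0,1]\times\mathcal D$ under which $X$ has its observed distribution and $R\indep X$. Because the distribution of $X$ is fixed, $\mathcal N$ is convex and tight. It is weakly closed, and hence compact.

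For $\nu\in\mathcal N$, let $\tilde\nu$ have the same marginal for $(R,X,T)$, with $D$ drawn from the probability vector $R$. Define
\[
\mathcal K(\nu)=\mathrm{KL}(\nu\,\|\,\tilde\nu)=\E_\nu[-\log R_D]-H_\nu(D\mid R,X,T)\in[0,\infty].
\]
The map $\nu\mapsto\tilde\nu$ is linear and weakly continuous. The divergence is jointly convex and lower semicontinuous, so $\mathcal K$ is convex and lower semicontinuous.

Write $I_0=I(X;D)$ for the observed mutual information. Let $\mathcal N_\eps$ consist of those $\nu\in\mathcal N$ for which
\begin{align}\label{eq:feasible}
\mathcal K(\nu)\leq I_0+\eps,\qquad \E_\nu[\phi_D(X,T)]=\E[\phi_D(X,Y)]\quad\text{for all }\phi\in\Phi .
\end{align}
The second condition says that $(X,D)$ has its observed distribution and that $T$ has distribution $F(\cdot\mid X)$ given $D=d$ and $X$. The set $\mathcal N_\eps$ is convex and compact.

\emph{Step 2: Proof of (i).}
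Given a structure with $\Delta\leq\eps$, put $R=\P(D=\cdot\mid U)$ and $T=Y_d$. Then $R\indep X$ and $\E[-\log R_D]=H(D\mid U)$. Since $(R,X,T)$ is a function of $(U,X)$, equation \eqref{eq:gap} gives
\[
\mathcal K(\nu)\leq H(D\mid U)-H(D\mid U,X)=I_0+\Delta .
\]
Thus $\nu\in\mathcal N_\eps$. In particular $\mathcal N_\eps$ is nonempty, by Lemma~\ref{lem:quantile}(i) with $q=p$.

Conversely, let $\nu\in\mathcal N_\eps$. Draw $(R,X)$ from $\nu$ and an independent uniform variable $\xi$. Let $Y_d$ be the $\xi$-quantile of $T$ given $(R,X)$, and draw $D$ from $\nu(\cdot\mid R,X,T=Y_d)$. With $U=(R,\xi)$, this is a structure in which $(R,X,Y_d,D)$ has distribution $\nu$. It satisfies $H(D\mid U,X)=H_\nu(D\mid R,X,T)$. By Gibbs' inequality, it also satisfies $H(D\mid U)\leq\E_\nu[-\log R_D]$. Hence $I_0+\Delta\leq\mathcal K(\nu)$, and $\Delta\leq\eps$.

The distributions generated by structures with $\Delta\leq\eps$ are therefore the $(X,D,T)$-marginals of $\mathcal N_\eps$. They form a convex compact set. This set contains $\mathcal P(\eps)$, which is dense in it by Lemma~\ref{lem:purify}. This proves (i).

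\emph{Step 3: Duality.}
By Step 2, the left-hand side of \eqref{eq:dual} is $v=\max_{\nu\in\mathcal N_\eps}\E_\nu[f(X,D,T)]$. Define
\[
\mathcal L(\nu;\lambda,\phi)=\E_\nu[f(X,D,T)-\phi_D(X,T)]+\E[\phi_D(X,Y)]+\lambda\bigl(I_0+\eps-\mathcal K(\nu)\bigr).
\]
This is concave and upper semicontinuous in $\nu$. Its infimum over $\lambda>0$ and $\phi\in\Phi$ is $\E_\nu[f]$ if $\nu\in\mathcal N_\eps$, and is $-\infty$ otherwise. Hence $v\leq\inf_{\lambda,\phi}\sup_{\nu\in\mathcal N}\mathcal L$.

Fix $v'>v$. The closed sets $\{\nu\in\mathcal N:\mathcal L(\nu;\lambda,\phi)\geq v'\}$ have empty intersection. By compactness, there are finitely many pairs $(\lambda^i,\phi^i)$ with $\min_i\mathcal L(\nu;\lambda^i,\phi^i)<v'$ for every $\nu\in\mathcal N$. The point $(v',\ldots,v')$ therefore lies outside the convex set
\[
\bigl\{a:\ a_i\leq\mathcal L(\nu;\lambda^i,\phi^i)\text{ for all }i,\text{ for some }\nu\in\mathcal N\text{ with }\mathcal K(\nu)<\infty\bigr\}.
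\]
Separation gives a probability vector $\alpha$ with $\sum_i\alpha_i\mathcal L(\nu;\lambda^i,\phi^i)\leq v'$ whenever $\mathcal K(\nu)<\infty$. For such $\nu$, $\mathcal L$ is affine in $(\lambda,\phi)$, and for other $\nu$ it equals $-\infty$. The pair $\sum_i\alpha_i(\lambda^i,\phi^i)$ thus has $\sup_\nu\mathcal L\leq v'$. We conclude that $v=\inf_{\lambda,\phi}\sup_\nu\mathcal L$.

\emph{Step 4: The inner supremum.}
We maximize successively over the distribution of $D$ given $(R,X,T)$, that of $T$ given $(R,X)$, and that of $R$. For $c_j=f(x,j,y)-\phi_j(x,y)$,
\[
\max_{a\in\mathcal S}\Bigl\{\sum_ja_jc_j-\lambda\,\mathrm{KL}(a\,\|\,r)\Bigr\}=\lambda\log\sum_jr_je^{c_j/\lambda},
\]
with the maximum at the logit probabilities $a_j\propto r_je^{c_j/\lambda}$. The right-hand side is bounded and continuous in $(r,x,y)$. A maximizing $y$ can therefore be chosen measurably in $(r,x)$, and the maximum over $y$ is bounded and continuous. Since $R\indep X$, it is then optimal to concentrate $R$ at one point. Consequently,
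\[
\sup_{\nu\in\mathcal N}\bigl\{\E_\nu[f(X,D,T)-\phi_D(X,T)]-\lambda\mathcal K(\nu)\bigr\}=M_f(\lambda,\phi).
\]
This proves (ii). It also shows that $M_f$ is convex, as a supremum of linear functions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Take a structure with kernel $q$ and $\Delta\leq\eps$. For each $x$, let $q_d^*(\cdot,x)$ be the nonincreasing rearrangement of $q_d(\cdot,x)$, and put $q^*_{1-d}=1-q_d^*$. Then $q^*$ is a kernel with the same value of $H(D\mid U,X)$.

Let $r(u)=\E[q_d(u,X)]$ and $r^*(u)=\E[q_d^*(u,X)]$. For every Borel set $A$,
\begin{align}\label{eq:rearr}
\int_Aq_d(u,x)\dd u\leq\int_0^{|A|}q_d^*(u,x)\dd u=:p_d(x)\Lambda^*(|A|,x).
\end{align}
Taking expectations gives $\int_Ar\leq\int_0^{|A|}r^*$, with equality for $A=(0,1)$. Thus $r^*$ majorizes $r$. Since $h$ is concave, $\int h(r^*)\leq\int h(r)$ by the majorization inequality of \citet{HLP1952}. These integrals are the two values of $H(D\mid U)$, so \eqref{eq:gap} gives $\Delta(q^*)\leq\Delta(q)\leq\eps$.

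By \eqref{eq:rearr} and Lemma~\ref{lem:quantile}(ii),
\[
\E[f(X,Y_d)]\leq\E\int_0^1f\bigl(X,Q(\Lambda^*(u,X)\mid X)\bigr)\dd u.
\]
By Lemma~\ref{lem:quantile}(i) and dominated convergence, the right-hand side is a limit of values from rank structures with gap at most $\eps$. Their kernels have nonincreasing $d$th component. This proves the claim for the supremum. For the infimum, use the lower bound in Lemma~\ref{lem:quantile}(ii) and the reflection of $q^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Since $G\one=\pi$, the equation $Gg=\pi$ holds if and only if $p(X)^\top g=1$ almost surely. If a structure has $\Delta=0$, then \eqref{eq:gapJ} gives $q_j(u,x)=g_j(u)p_j(x)$ almost everywhere, which is the factorization of \citet[Theorem 3.1]{Breunig2026}. Summing over $j$ shows that $g(u)\in\mathcal C$, and integrating over $u$ shows that $\int g=\one$.

Using a fixed triangulation of $\mathcal C$, write $g(u)=\sum_k\alpha_k(u)v^k$ with measurable probability weights. Put $w_k=\int\alpha_k$, so that $w\in\mathcal W$. For a Borel set $A$, the numbers $\int_A\alpha_k$ lie in $[0,w_k]$ and sum to $|A|$. By the ordering of the vertices,
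\[
\int_Ag_d(u)\dd u=\sum_kv_d^k\int_A\alpha_k(u)\dd u\leq\Lambda_w(|A|).
\]
Lemma~\ref{lem:quantile}(ii) now gives
\[
\int_0^1\bar Q(1-\Lambda_w(u))\dd u\leq\E[Y_d]\leq\int_0^1\bar Q(\Lambda_w(u))\dd u .
\]

Conversely, let $w\in\mathcal W$, and set $q_j(u,x)=v_j^kp_j(x)$ on the $k$th interval in the definition of $\Lambda_w$. This is a kernel with zero gap and cumulative function $\Lambda_w$. By Lemma~\ref{lem:quantile}(i), applied to $q$ and to its reflection, both integrals are limits of means of rank structures with zero gap. The integrals are continuous in $w$ and $\mathcal W$ is compact, so the formulas follow.

If $e_d$ lies in the column space of $G$, then $g_d=1$ for all $g\in\mathcal C$. Hence $\Lambda_w(u)=u$, and both bounds equal $\theta_0$. Otherwise there is a vector $a$ with $Ga=0$ and $a_d\neq0$, and $\one\pm ta\in\mathcal C$ for small $t>0$. Averaging the vertex weights of these two points gives a $w\in\mathcal W$ that charges a vertex with $v^k_d\neq1$. The concave function $\Lambda_w$ is then not linear, so $\Lambda_w(u)>u$ on $(0,1)$. Since $\bar Q$ is strictly increasing, $\lo(0)<\theta_0<\up(0)$.
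\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Constants depend only on the observed distribution. Note that $0<V(z_0)\leq V^*<\infty$. For a vector function $\delta$ on $\mathcal X$, write $\bar\delta=\E[\delta(X)]$ and $\|\delta\|=\sum_j\E|\delta_j(X)|$. For a structure, let $\delta_u=q(u,\cdot)-p$. We have $\mu=\int mq_d/p_d\dd u$ and $\int\delta_u\dd u=0$, so
\begin{align}\label{eq:bias}
\E[Y_d]-\theta_0=-\int_0^1\E\Bigl[\bigl(m(X,u)-\mu(X)\bigr)\frac{\delta_{u,d}(X)}{p_d(X)}\Bigr]\dd u .
\end{align}

\emph{Step 1: A preliminary bound.}
Pinsker's inequality gives $\sum_j\E|a_j-g_jp_j|\leq\sqrt{2J(a)}$. Summing over $j$ inside the absolute value gives $\E|p^\top(g-\one)|\leq\sqrt{2J(a)}$. Since $g-\one=G^{-1}\E[p\,p^\top(g-\one)]$, it follows that $\|a-p\|\leq C\sqrt{J(a)}$. By Jensen's inequality, every structure satisfies
\begin{align}\label{eq:coercive}
\int_0^1\|\delta_u\|\dd u\leq C\sqrt\Delta .
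\end{align}

\emph{Step 2: A quadratic minorant of $J$.}
Define
\[
B(w,\delta)=\sum_j\Bigl(\E\Bigl[\frac{w_j\delta_j}{p_j}\Bigr]-\frac{\bar w_j\bar\delta_j}{\pi_j}\Bigr).
\]
Let $w$ be bounded with $\sum_jw_j=0$, and let $|t|$ be small. For $a=p+\delta$,
\[
J(a)\geq\sum_j\E\Bigl[a_j\log\frac{1+tw_j/p_j}{1+t\bar w_j/\pi_j}\Bigr],
\]
with equality when $\delta=tw$. Indeed, the difference is a weighted sum over $j$ of the divergences between the densities $a_j/\bar a_j$ and $(p_j+tw_j)/(\pi_j+t\bar w_j)$. Expanding the logarithms and using uniform overlap gives
\begin{align}
J(p+\delta)&\geq tB(w,\delta)-\tfrac12t^2B(w,w)-C\bigl(|t|^3+t^2\|\delta\|\bigr),\label{eq:minor}\\
J(p+tw)&=\tfrac12t^2B(w,w)+O(|t|^3),\label{eq:expand}
\end{align}
uniformly over $w$ with a given sup-norm bound.

\emph{Step 3: The least favorable direction.}
Given $z$ with $|z|\leq1$ and $u\in(0,1)$, put $k=G^{-1}b_z(u)$ and
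\[
w_{u,j}(x)=z(x,u)\bigl(1_{\{j=d\}}-p_j(x)\bigr)+p_j(x)\bigl(k_j-p(x)^\top k\bigr).
\]
These functions are uniformly bounded and sum to zero over $j$. Their means are $\bar w_{u,j}=b_{z,j}(u)+\pi_jk_j-(Gk)_j=\pi_jk_j$. Hence
\[
\frac{w_{u,j}}{p_j}-\frac{\bar w_{u,j}}{\pi_j}=\frac{z\,1_{\{j=d\}}}{p_d}-z-p^\top k .
\]
The last two terms do not depend on $j$. Whenever $\sum_j\delta_j=0$, we therefore have the first identity in
\begin{align}\label{eq:riesz}
B(w_u,\delta)=\E\Bigl[z(X,u)\frac{\delta_d(X)}{p_d(X)}\Bigr],\qquad\int_0^1B(w_u,w_u)\dd u=V(z).
\end{align}
The second follows by taking $\delta=w_u$.

\emph{Step 4: Upper bound on the bias.}
Take a structure with $\Delta\leq\eps$, and let $z=m-\mu$. Integrate \eqref{eq:minor} with $(w,\delta)=(w_u,\delta_u)$. By \eqref{eq:bias}, \eqref{eq:coercive} and \eqref{eq:riesz},
\begin{align}\label{eq:upper}
-t\bigl(\E[Y_d]-\theta_0\bigr)\leq\eps+\tfrac12t^2V(z)+C\bigl(|t|^3+t^2\sqrt\eps\bigr).
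\end{align}
Let $T$ be the randomized conditional rank of $Y_d$ given $X$. We may assume that $T$ is a function of $(X,U)$, since an independent uniform variable can be included in $U$. Then $z'=Q(T\mid X)-\mu(X)$ defines an element of $\mathcal Z$, and $Y_d=Q_{Y_d\mid X}(T\mid X)$. The $L^1$ distance between two quantile functions equals that between the distribution functions. Thus
\[
\E|z(X,U)-z'(X,U)|=\E\int_0^1\bigl|F_{Y_d\mid X}(y\mid X)-F(y\mid X)\bigr|\dd y\leq\frac1\kappa\int_0^1\|\delta_u\|\dd u\leq C\sqrt\eps .
\]
On functions bounded by one, $V$ is Lipschitz in the $L^1$ distance. Hence $V(z)\leq V^*+C\sqrt\eps$. Taking $t=\pm\sqrt{2\eps/V^*}$ in \eqref{eq:upper} gives
\[
|\E[Y_d]-\theta_0|\leq\sqrt{2V^*\eps}+C\eps .
\]
For a rank structure, $T=U$ and $z'=z_0$, so $V^*$ can be replaced by $V(z_0)$.

\emph{Step 5: Attainment.}
Let $z\in\mathcal Z$. Since $\int z(x,u)\dd u=0$, we have $\int w_u\dd u=0$. Hence $q(u,\cdot)=p+tw_u$ is a kernel for small $|t|$. By \eqref{eq:expand} and \eqref{eq:riesz}, its gap is $\frac12t^2V(z)+O(|t|^3)$.

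For each $x$, the variable $T=F(\mu(x)+z(x,U)\mid x)$ is uniform. Let $\Lambda(\cdot,x)$ be its distribution function when $U$ instead has density $q_d(\cdot,x)/p_d(x)=1+O(t)$. This function is continuous and strictly increasing, and $|\Lambda(v,x)-v|\leq C|t|$. The outcome $m=Q(\Lambda(T,x)\mid x)$ agrees with the data, so we have a structure. Because $Q$ is monotone with values in $[0,1]$,
\[
\int_0^1|m(x,u)-\mu(x)-z(x,u)|\dd u=\int_0^1\bigl|Q(\Lambda(v,x)\mid x)-Q(v\mid x)\bigr|\dd v\leq2C|t|.
\]
Equations \eqref{eq:bias} and \eqref{eq:riesz} now give $\E[Y_d]-\theta_0=-tV(z)+O(t^2)$, uniformly in $z\in\mathcal Z$.

Choose $z$ with $V(z)\geq V^*-\sqrt\eps$, and take $t=\pm(1-C'\sqrt\eps)\sqrt{2\eps/V^*}$. For a large fixed $C'$ and small $\eps$, the gap is at most $\eps$. The bias is $\mp\sqrt{2V^*\eps}+O(\eps)$, and by Theorem~\ref{thm:main}(i) the resulting means lie in $[\lo(\eps),\up(\eps)]$. For $z=z_0$ the construction is a rank structure, and the same argument applies with $V(z_0)$ in place of $V^*$.

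\emph{Step 6: Binary treatment.}
If $K=1$, then $b_z(u)=s_z(u)(e_d-e_{1-d})$, where $s_z(u)=\E[(1-p_d(X))z(X,u)]$. The entries of $G$ sum to one and $\det G=\operatorname{Var}(p_d(X))$. Hence $b_z^\top G^{-1}b_z=s_z^2/\operatorname{Var}(p_d(X))$. With $X'$ an independent copy of $X$,
\[
\int_0^1s_z(u)^2\dd u=\E\Bigl[(1-p_d(X))(1-p_d(X'))\int_0^1z(X,u)z(X',u)\dd u\Bigr].
\]
By the rearrangement inequality, $z_0$ maximizes the inner integral over $\mathcal Z$ for every pair of covariate values. The first term of $V$ is constant on $\mathcal Z$. This proves \eqref{eq:V2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vacuous}]
(i) Theorem~\ref{thm:main}(i) gives $\Pc(\eps)\subseteq\mathcal P_\infty$. Fix $P^*\in\mathcal P_\infty$ and $\eps>\Psi$. Choose $U_0\indep X$ such that $D$ is a function of $(U_0,X)$ and $I(U_0;X\mid D)\leq\eps$. Let $\xi$ be an independent uniform variable, and let $Y_d$ be the conditional $\xi$-quantile of the outcome given $(X,D)$ under $P^*$. With $U=(U_0,\xi)$, this is a structure that generates $P^*$ and has gap at most $\eps$.

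The sets of $\nu\in\mathcal N_\eps$ with $(X,D,T)$-marginal $P^*$ are therefore nonempty for all $\eps>\Psi$. They are compact and nested, so they have a common element. It belongs to $\mathcal N_\Psi$, and hence $P^*\in\Pc(\Psi)$.

For the converse, choose distinct constants $c_j\in[0,1]$ for $j\neq d$. Let $P^*\in\mathcal P_\infty$ set $Y_d=c_j$ on $\{D=j\}$. Since $F$ has no atoms, $D$ is almost surely a function of $Y_d$ under $P^*$. If $P^*\in\Pc(\eps)$, then by Theorem~\ref{thm:main}(i) it is generated by a structure with $\Delta\leq\eps$. In this structure $D$ is a function of $(U,X)$, so $\Psi\leq\eps$.

(ii) The bounds are attained on the compact set $\Pc(\eps)$. The only element of $\mathcal P_\infty$ with mean $\up_\infty$ is the distribution $P^*$ of the preceding paragraph with $c_{1-d}=1$. The only one with mean $\lo_\infty$ has $c_{1-d}=0$. Both equivalences thus follow from the proof of (i).

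The formula for $\Psi$ is Proposition 1 of \citet{LiElGamal2018}. It also follows from the proof of Theorem~\ref{thm:rank}: rearranging a $\{0,1\}$-valued kernel produces the kernel of Example~\ref{ex:threshold} and does not increase the gap.

To bound $\Psi$, let $S(u)=\P(p_d(X)>u)$ and $s=\log(\pi_d/(1-\pi_d))$. We have
\[
\pi_d=\int_0^1S(u)\dd u,\qquad \E[h(p_d(X))]=\int_0^1S(u)\log\frac{1-u}{u}\dd u,\qquad h(\pi_d)=\log(1+e^s)-s\pi_d .
\]
Since $I(X;D)=h(\pi_d)-\E[h(p_d(X))]$ and $h(a)+ab\leq\log(1+e^b)$, it follows that
\begin{align*}
\Psi&=\int_0^1\Bigl\{h(S(u))+S(u)\Bigl(s+\log\frac{1-u}u\Bigr)\Bigr\}\dd u-\log(1+e^s)\\
&\leq1+\int_0^1\log\frac{u+e^s(1-u)}{1+e^s}\dd u\leq1-\log2 .
\end{align*}
The last step is Jensen's inequality. Both inequalities are equalities when $S(u)=1-u$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:ext}}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
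Let $\varphi$ be the standard normal density, and let $p(t\mid x)$ be the density of $D$ given $X=x$.

\emph{Lower bound.}
Put $\omega^2=\log(1/\eps)/(1-\rho^2)$ and $\alpha=4(L-L_0)/(L_1\omega)$. Take $\eps\leq1/4$ small enough that $\alpha\leq1/4$. Define
\[
\tau(x)=\E[\cos(\omega(D-d))\mid X=x],\qquad \zeta(t,x)=\cos(\omega(t-d))-\tau(x).
\]
Normality gives $|\tau|\leq e^{-\omega^2(1-\rho^2)/2}=\sqrt\eps$. Let $U$ be uniform and independent of $X$. Given $(U,X)=(u,x)$, let $D$ have density
\[
p(t\mid x)\{1+\alpha\zeta(t,x)(1-2u)\}.
\]
This is positive and integrates to one in $t$. Its average over $u$ is $p(t\mid x)$, so $(X,D)$ has its observed distribution. Given $D=t$ and $X=x$, the distribution function of $U$ is $\Lambda(u,t,x)=u+\alpha\zeta(t,x)u(1-u)$.

Set $Y_t=Q(\Lambda(U,t,X)\mid t,X)$. This process reproduces the data, and its paths have Lipschitz constant at most $L_0+L_1\alpha\omega/4=L$. Each $Y_t$ is strictly increasing in $U$. Hence $U$ is its conditional rank and \eqref{mod:suff} holds. The information terms are finite because the density ratios are bounded.

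The gap $I(U;X\mid D)$ is at most the expected divergence of the distribution of $U$ given $(D,X)$ from any distribution that depends only on $D$. Use the density $1+\alpha\cos(\omega(D-d))(1-2u)$, which is at least $3/4$. Bounding the divergence by the $\chi^2$ divergence gives
\[
\Delta\leq\tfrac43\alpha^2\,\E[\tau(X)^2]\leq\eps .
\]
Finally, $\zeta(d,x)\geq1/2$, so
\[
\E[Y_d]-\theta_0\geq\frac{\alpha}{2L_1}\int_0^1u(1-u)\dd u=\frac{L-L_0}{3L_1^2\,\omega}.
\]

\emph{Upper bound.}
Take any process in the definition of $\beta(\eps)$, and write $Y_d=m(X,U)$. Let $\tilde\E$ be expectation under the distribution of $(U,X,D)$ that preserves the distributions of $(U,D)$ and $(X,D)$ but makes $U\indep X\mid D$. The divergence of the true distribution from this one is $I(U;X\mid D)\leq\eps$. By Pinsker's inequality, every bounded function $Z$ of $(U,X,D)$ satisfies
\begin{align}\label{eq:pinsker}
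|\E[Z]-\tilde\E[Z]|\leq\sqrt{2\eps}\,\sup|Z| .
\end{align}
Since $I(U;D)<\infty$, the pair $(D,U)$ has a density $g(t,u)$ with respect to the product of its marginals.

Let $\psi$ be the probability density proportional to $(\sin(s/4)/s)^4$. It has a finite first absolute moment, and its Fourier transform $\hat\psi$ vanishes outside $[-1,1]$. For $\omega\geq1$, define
\[
k(t)=c_\omega\,\omega\,\psi(\omega(t-d))=\frac{c_\omega}{2\pi}\int_{-\omega}^\omega\hat\psi(v/\omega)e^{iv(t-d)}\dd v,
\]
where $c_\omega$ is chosen so that $\E[k(D)]=1$. The constants $c_\omega$ are bounded, since they are continuous in $\omega$ and converge to $1/\varphi(d)$. Hence $0\leq k\leq C\omega$ and $\E[k(D)|D-d|]\leq C/\omega$.

Normality gives
\[
e^{ivD}=\E\Bigl[\exp\Bigl(\frac{ivX}{\rho}+\frac{v^2(1-\rho^2)}{2\rho^2}\Bigr)\Bigm|D\Bigr].
\]
Substituting into the integral and taking real parts yields a function $a$ with $\E[a(X)\mid D]=k(D)$ and $\sup|a|\leq e^{C\omega^2}$. Let $\bar k(U)=\E[k(D)\mid U]$. We have $\E[a(X)\mid U]=1$ because $U\indep X$, whereas $\tilde\E[a(X)\mid U]=\bar k(U)$. Applying \eqref{eq:pinsker} to $Z=a(X)\operatorname{sign}(\bar k(U)-1)$ gives $\E|\bar k(U)-1|\leq\sqrt{2\eps}\,e^{C\omega^2}$. Therefore
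\begin{align}\label{eq:c1}
\bigl|\E[Y_d]-\E[m(X,U)\bar k(U)]\bigr|\leq\sqrt{2\eps}\,e^{C\omega^2}.
\end{align}

Next, define the weight
\[
W=\frac{k(D)\varphi(D)}{p(D\mid X)}\,1_{\{|D-d|\leq1,\ |X|\leq\omega\}}.
\]
It satisfies $0\leq W\leq e^{C\omega^2}$, $\E[W\mid X]\leq1$, and $\E[W|D-d|]\leq C/\omega$. By Markov's inequality, $1-\E[W]\leq C/\omega$. Now
\[
\E[m(X,U)\bar k(U)]=\iiint m(x,u)k(t)\varphi(t)g(t,u)\dd t\,P_X(\mathrm dx)\,P_U(\mathrm du),
\]
and $\tilde\E[m(X,U)W]$ is the same integral restricted to $\{|t-d|\leq1,|x|\leq\omega\}$. Since $0\leq m\leq1$ and $\int g(t,u)P_U(\mathrm du)=1$, the two differ by at most $1-\E[W]$. Together with \eqref{eq:pinsker}, this gives
\begin{align}\label{eq:c2}
\bigl|\E[m(X,U)\bar k(U)]-\E[Y_dW]\bigr|\leq C/\omega+\sqrt{2\eps}\,e^{C\omega^2}.
\end{align}

Finally, $|Y-Y_d|\leq L|D-d|$, $\E[YW]=\E[\mu(D,X)W]$, and $\mu(\cdot,x)$ is $L_0$-Lipschitz. Hence
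\begin{align}\label{eq:c3}
\bigl|\E[Y_dW]-\theta_0\bigr|\leq(L+L_0)\E[W|D-d|]+1-\E[W]\leq C/\omega .
\end{align}
Adding \eqref{eq:c1}--\eqref{eq:c3} gives $|\E[Y_d]-\theta_0|\leq C_1/\omega+\sqrt\eps\,e^{C_1\omega^2}$ for a constant $C_1$. With $\omega^2=\log(1/\eps)/(4C_1)$, the second term is $\eps^{1/4}$, and the upper bound follows.
\end{proof}

\end{document}
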